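# INTERPOLATING SPLINE DENSITY ESTIMATES OF ANY ODD DEGREE, AND THEIR DISTANCE FROM THE MINIMAX RISK

Claude

*Autonomous unpublished manuscript*

A histospline is the derivative of a spline interpolating the sample distribution function at equi-spaced knots in $[0,1]$. We bound its mean square error at a point over the densities with $\|f^{(m)}\|_p\le M$, for all $m\ge1$ and $1\le p\le\infty$ with $s=m-1/p>0$. Every odd degree $d\ge\max(m,3)$ gives the rate $n^{-2s/(2s+1)}$, which settles a question of Wahba. With new end conditions, and with the degree and spacing chosen from $n,m,p,M$, we prove

$$\text{maximum risk at }x\ \le\ (\log4+\varepsilon_m)\times\text{minimax risk at }x$$

for all large $n$, simultaneously for all $x\in[0,1]$. Here $\varepsilon_m$ depends only on $m$ and tends to zero, so the ratio is bounded by an absolute constant. At the end points $\log4$ may be replaced by $1$. At interior points, as $m\to\infty$, the factor $\log4$ cannot be lowered by any uniformly $\mathcal L_2$-consistent histospline of odd degree at least $m$ with nonrandom spacing.

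*Key words and phrases.* Histospline, cardinal spline, end conditions, minimax risk.

## 1. Introduction

This paper concerns the accuracy lost when a density estimate is required to be a spline that matches the histogram. Let $F_n$ be the sample cdf of independent observations $X_1,\dots,X_n$ from a density $f$ on $[0,1]$. Let $h=1/N$ with $N$ an integer, and let $d\ge3$ be odd. A *histospline of degree $d$* is the derivative of a $C^{d-1}$ spline of degree $d$, with knots $jh$, that agrees with $F_n$ at $0,h,\dots,1$. It is determined by $d-1$ further end conditions. The cubic case is due to Boneva, Kendall and Stefanov [3].

Let $W_p^{(m)}$ be the usual Sobolev space. Assume throughout that $s=m-1/p>0$ and $M>0$, and put

$$\mathcal F=\{f\in W_p^{(m)}[0,1]:\ f\text{ is a density},\ \|f^{(m)}\|_p\le M\},$$

$$R_n(\tilde f,x)=\sup_{f\in\mathcal F}E(\tilde f(x)-f(x))^2,\qquad R_n^*(x)=\inf_{\tilde f}R_n(\tilde f,x).$$

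The infimum is over all estimates based on the full sample.

Wahba [13] took $d=3$, estimated the end slopes by Lagrange interpolation, and proved

$$R_n(\tilde f_n,x)\le Dn^{-2s/(2s+1)}\tag{1.1}$$

for $m=1$, $p\in\{2,\infty\}$ and for $m=2,3$, $p\in[1,2]\cup\{\infty\}$. She expected higher degrees to give (1.1) for larger $m$, and identified the variance bound as the obstacle. Lii and Rosenblatt [9] found the asymptotic bias and variance of the cubic estimate. Deterministic error bounds for higher degrees with Lagrange end data are due to Swartz and Varga [11].

Among other methods, kernel estimates attain the rate (1.1) for all $m$ [14]. For several convex classes, Donoho and Liu [5] showed that the best linear estimate at a given point is within a factor $1.25$ of minimax. Bertin and Klutchnikoff [2] obtain minimax rates for local polynomial estimates at boundary points of general domains, with constants that may depend on the smoothness. We know of no comparison of a histospline with the minimax risk that goes beyond the rate.

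Our main result, Theorem 4, gives such a comparison. For a single histospline $\hat f_n$, whose degree and spacing depend on $n,m,p,M$ but not on $x$,

$$\sup_{0\le x\le1}\frac{R_n(\hat f_n,x)}{R_n^*(x)}\le\log4+\varepsilon_m,\qquad n\ge n_0(m,p,M).\tag{1.2}$$

Here $\log4=1.386\ldots$, and $\varepsilon_m\to0$ does not depend on $p$ or $M$. The theorem also determines both risks up to absolute constants, including their growth by a factor of order $m$ at the boundary. Theorem 5 shows that $\log4$ is the best limiting factor for uniformly $\mathcal L_2$-consistent histosplines of odd degree at least $m$ with nonrandom spacing, whatever their end conditions. A corollary gives (1.1) for Wahba's own end conditions, for every odd $d\ge\max(m,3)$ and every $p$ with $s>0$.

The absolute constants are not evaluated, so no numerical gain over the constant $D$ of [13] is claimed for $m\le3$. As in [13], the estimate is not adaptive and need not be nonnegative.

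## 2. Construction of the estimate, and plan of the proof

The letters $C,c$ denote positive absolute constants, and $C_d,c_d$ depend only on $d$. The symbol $\eta_d$ denotes a number that depends only on $d$ and tends to $0$ as $d\to\infty$. In particular $\eta_d\le C$. All of these may change from line to line. Put

$$B=d^3,\qquad \Omega=\pi e^{-1/\sqrt d},\qquad \rho(t)=1+\min\{d,(d/t)^{1/2}\},$$

and assume $N\ge2B$. Note that $1<\Omega<\pi$.

We work in the variable $t=x/h\in[0,N]$. The measure $\mu_n=(nh)^{-1}\sum_i\delta_{X_i/h}$ has mean density $f(hy)$. Let $\mathcal S$ be the space of $C^{d-2}$ splines of degree $d-1$ on $[0,N]$ with integer knots. Its dimension is $N+d-1$. By *odd derivatives* we mean those of orders $1,3,\dots,d-2$. Write $\check u(y)=u(N-y)$ and $\|u\|_{\rm loc}=\sup_j\|u\|_{\mathcal L_2[j,j+1]}$.

We use Schoenberg's theorem on cardinal interpolation ([10], Lecture 4). A sequence $(y_j)$ of at most power growth is interpolated at the integers by exactly one $C^{d-1}$ spline of degree $d$ with integer knots and at most power growth. This spline is $\sum_jy_jL(t-j)$, where $L$ and $L'$ decay exponentially.

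Put $k(t,y)=\sum_{j>y}L'(t-j)$. Since $\sum_jL'(t-j)=0$,

$$|k(t,y)|\le C_de^{-c_d|t-y|}.\tag{2.1}$$

The function $\int k(t,y)u(y)\,dy$ is the derivative of the interpolant of a primitive of $u$. It equals $u$ if $u$ is a polynomial of degree less than $d$.

For a function or measure $u$ on $[0,N]$, let $\tilde u$ be its even $2N$-periodic extension, and define

$$Hu(t)=\int_{-\infty}^{\infty}k(t,y)\tilde u(y)\,dy=\int_0^NH_t(y)u(y)\,dy.$$

Then $Hu\in\mathcal S$ has the same integral as $u$ over each cell $[j,j+1]$. By uniqueness it is even about $0$ and $N$, so its odd derivatives vanish there.

Given $\psi$, let $q$ be the polynomial of degree less than $d$ with $q(0)=0$ whose odd derivatives equal those of $\psi$ at $0$ and vanish at $N$. It exists because a solution of the homogeneous problem is even about both ends, hence periodic, hence zero. Define

$$Z\psi=q-Hq.$$

This spline has zero cell integrals and the same odd end derivatives as $q$. Thus the cell integrals and odd end derivatives of an element of $\mathcal S$ can be prescribed freely. Counting dimensions, they determine it.

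We estimate the end derivatives from the first and last $B$ cells, using the continuous form of the Demmler–Reinsch basis [4]. Let $\{\varphi_j\}$ be an orthonormal eigenbasis of $\mathcal L_2[0,B]$ for which

$$\int_0^B(\psi^{(d)})^2=\sum_j\nu_j\langle\psi,\varphi_j\rangle^2,\qquad\psi\in W_2^{(d)}[0,B],$$

where $0\le\nu_j\to\infty$. Let $G$ be the orthogonal projection with kernel

$$G(t,y)=\sum_{\nu_j\le\Omega^{2d}}\varphi_j(t)\varphi_j(y),\qquad\text{and put}\quad\Gamma(t)=G(t,t).$$

Extending by zero, we also regard $G$ as an orthogonal projection in $\mathcal L_2[0,N]$. With norms taken on $[0,B]$, put $|||\psi|||=\|\psi\|_2+\Omega^{-d}\|\psi^{(d)}\|_2$. The eigenfunction expansion gives

$$|||Gu|||\le2\|u\|_2,\qquad|||\psi-G\psi|||\le2\Omega^{-d}\|\psi^{(d)}\|_{\mathcal L_2[0,B]}.\tag{2.2}$$

The estimate is

$$\hat f_n(x)=(T\mu_n)(x/h),\qquad Tu=Hu+ZGu+(ZG\check u)^{\vee}.\tag{2.3}$$

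It is the histospline whose odd derivatives at each end are those of the local series estimate. If $T(t,y)$ is the kernel of $T$, then

$$E\hat f_n(x)=\int_0^NT(t,y)f(hy)\,dy,\qquad\operatorname{Var}\hat f_n(x)\le\frac1{nh}\int_0^NT(t,y)^2f(hy)\,dy.\tag{2.4}$$

The plan is as follows. When $d$ is close to $m$, a factor $d^Ce^{\sqrt d}$ in the bias can be removed by changing $h$ by a factor tending to one. A rough bias bound therefore suffices, provided its exponential part $\pi^{-m}$ is correct. The variance must be found more precisely, and we bound it in terms of $\Gamma$. The same function then appears in a lower bound for all estimates, and cancels from the ratio. Bertin and Klutchnikoff [2] use a kernel diagonal in a similar way to bound the variance of local polynomials.

## 3. Proof of the main theorem

### 3.1. The bias

Put $\hat k_t(\xi)=\int k(t,y)e^{i\xi(y-t)}dy$.

**LEMMA 1.**

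(a) *For $|\xi|\le\pi$ we have $|\hat k_t(\xi)-1|\le5|\xi/\pi|^d$, and $|\xi\hat k_t(\xi)|$ has period $2\pi$. Moreover*

$$\Big|\int k(t,y)^2dy-\log4\Big|\le\frac Cd,\qquad\int(y-t)^2k(t,y)^2dy\le Cd.$$

(b) *If $R\ge0$ and $w$ vanishes on $(t-R,t+R)$, then $|Hw(t)|\le C(d/(1+R))^{1/2}\|w\|_{\rm loc}$. For $t\le N/2$,*

$$\|H_t-k(t,\cdot)-k(t,-\,\cdot)\|_{\mathcal L_2[0,N]}\le C(d/N)^{1/2}.$$

(c) *For $\psi\in W_2^{(d)}[0,N]$ put $S\psi=H\psi+Z\psi+(Z\check\psi)^\vee$. Then*

$$\|\psi-S\psi\|_\infty\le Cd\pi^{-d}\|\psi^{(d)}\|_{\rm loc}.$$

(d) $|Z\psi(t)|\le C_dN^de^{-c_dt}\max_{i<d}|\psi^{(i)}(0)|$.

PROOF. See Appendix. The factor $\pi^{-d}$ in (c) is familiar from Euler spline bounds such as those of [7].

For $0\le a\le B/2$, let $\chi_a$ be the indicator of $(-\infty,a]$ convolved $d$ times with the uniform density on $[0,B/(8d)]$. It belongs to $C^{d-1}$, equals $1$ up to $a$, and decreases to $0$ at $a+B/8$. Also $\|\chi_a^{(i)}\|_\infty\le(16/d^2)^i$ for $i\le d$.

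**LEMMA 2.** *Let $\psi\in W_2^{(d)}[0,B]$. Then*

(a) *$\psi(t)^2\le C\rho(t)|||\psi|||^2$ for $t\le B/2$, and $\|\psi\|_\infty\le C\sqrt d\,|||\psi|||$;*

(b) *$\|\psi^{(d-i)}\|_\infty\le C(8d)^i\Omega^{d-i}|||\psi|||$ for $1\le i\le d$;*

(c) $|||\chi_a\psi|||\le d^C|||\psi|||$.

PROOF. See Appendix.

The next lemma describes the end correction uniformly in the degree. The freedom to choose $a$ will be used in Section 3.2.

**LEMMA 3.** *For $\psi\in W_2^{(d)}[0,B]$ and $0\le a\le B/2$,*

$$\|Z\psi-\chi_a\psi+H(\chi_a\psi)\|_\infty\le d^Ce^{-\sqrt d}\,|||\psi|||.\tag{3.1}$$

*Consequently $\|Z\psi\|_\infty\le d^C|||\psi|||$ and $\|Tu\|_\infty\le d^C\|u\|_\infty$.*

PROOF. The function $\chi_a\psi$ has the same odd derivatives as $\psi$ at $0$ and vanishes near $N$. Hence $S(\chi_a\psi)=H(\chi_a\psi)+Z\psi$. Lemmas 1(c) and 2(c) give (3.1), since $(\Omega/\pi)^d=e^{-\sqrt d}$. The other two bounds follow from Lemma 1(b) with $R=0$, Lemma 2(a) and (2.2). ∎

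**LEMMA 4.** *There is an even Schwartz function $K$, depending on $d$, with $\|K\|_2^2\le1+1/d$ and the following property. If $1\le m\le d$ and $u^{(m)}\in\mathcal L_p(\mathbb R)$, then*

$$\|u-K*u\|_\infty+\pi^{-d}\|(K*u)^{(d)}\|_\infty\le Cd\pi^{-m}\|u^{(m)}\|_p.$$

PROOF. See Appendix.

**THEOREM 1.** *If $m\le d$, $N\ge2B$ and $f\in\mathcal F$, then*

$$\sup_{0\le x\le1}|E\hat f_n(x)-f(x)|\le d^Ce^{\sqrt d}\pi^{-m}Mh^s.$$

PROOF. Let $u(y)=f(hy)$, extended to $\mathbb R$ so that $u^{(m)}=0$ outside $[0,N]$. Then $\|u^{(m)}\|_p\le Mh^s$. With $g=K*u$, write on $[0,N]$

$$u-Tu=(I-T)(u-g)+(g-Sg)+(Sg-Tg).$$

The first two terms are at most $d^C\pi^{-m}Mh^s$, by Lemmas 3, 4 and 1(c). The third is $Z(g-Gg)$ plus the corresponding term at $N$. By Lemma 3, (2.2) and Lemma 4, it is at most

$$d^C\Omega^{-d}\|g^{(d)}\|_\infty\le d^Ce^{\sqrt d}\pi^{-m}Mh^s.\qquad∎$$

### 3.2. The variance

Put $\Omega'=\pi e^{-2/\sqrt d}$ and $\gamma_t(y)=\sin(\Omega'(y-t))/(\pi(y-t))$. By Plancherel's formula on $\mathbb R$,

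$$\gamma_t(t)=\|\gamma_t\|_2^2=\Omega'/\pi,\qquad\Omega^{-d}\|\gamma_t^{(d)}\|_2\le e^{-\sqrt d}.\tag{3.2}$$

**LEMMA 5.** *For $0\le t\le B/4$ we have $c\rho(t)\le\Gamma(t)\le C\rho(t)$ and $\Gamma(t)\ge1-\eta_d$.*

PROOF. See Appendix.

By symmetry it is enough to consider $t\le N/2$. Write $\bar t=\min(t,B/4)$ and $v(t)=\int_0^NT(t,y)^2dy$.

**THEOREM 2.** *If $N\ge2B$ and $0\le t\le N/2$, then*

$$v(t)\le(\log4+\eta_d)\Gamma(\bar t).$$

*If $t\le d^{2/3}$, then $v(t)\le(1+\eta_d)\Gamma(t)$.*

PROOF. The number $v(t)^{1/2}$ is the norm of the functional $u\mapsto Tu(t)$ on $\mathcal L_2[0,N]$. Let $\|u\|_2\le1$. Apply (3.1) with $\psi=Gu$ and $a=0$, and Lemma 1(b) with $R=B/8$. This gives

$$|ZGu(t)|\le\eta_d,\qquad B/4\le t\le N.$$

In particular the last term of (2.3) is at most $\eta_d$ for $t\le N/2$.

By Lemma 1(a,b), $\|H_t\|_2\le C$. For $d^{2/3}\le t\le N/2$ we also have $\int_{y<0}k(t,y)^2dy\le Cd/t^2\le\eta_d$, and hence

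$$\|H_t-k(t,\cdot)\|_{\mathcal L_2[0,N]}\le\eta_d.\tag{3.3}$$

If $t\ge B/4$, these facts give $v(t)\le\log4+\eta_d$, and Lemma 5 finishes this case.

Now let $t\le B/4$. Use (3.1) with $a=B/2$, noting that $\chi_a(t)=1$. Lemma 1(b) with $R=B/4$ shows that $|H((1-\chi_a)Gu)(t)|\le\eta_d$. Therefore

$$|Tu(t)-Gu(t)-H(u-Gu)(t)|\le\eta_d.$$

The functionals $Gu(t)$ and $H(u-Gu)(t)$ are represented by $G(t,\cdot)$ and $(I-G)H_t$, which are orthogonal. Thus

$$v(t)^{1/2}\le\big(\Gamma(t)+\|(I-G)H_t\|_2^2\big)^{1/2}+\eta_d.\tag{3.4}$$

If $t\le d^{2/3}$, then $\Gamma(t)\ge cd^{1/6}$ while $\|H_t\|_2\le C$. Hence $v(t)\le(1+\eta_d)\Gamma(t)$.

Finally let $d^{2/3}\le t\le B/4$. By Lemma 1(a), the inner product of $k(t,\cdot)$ and $\gamma_t$ on $\mathbb R$, which is $(2\pi)^{-1}\int_{-\Omega'}^{\Omega'}\hat k_t$, lies within $\eta_d$ of $1$. Together with (3.2) and (3.3), this gives

$$\|H_t-\gamma_t\|^2_{\mathcal L_2[0,N]}\le\log4-1+\eta_d.$$

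By (2.2), (3.2) and $\int_B^\infty\gamma_t^2\le C/B$, we have $\|(I-G)\gamma_t\|_{\mathcal L_2[0,N]}\le\eta_d$. So $\|(I-G)H_t\|_2^2\le\log4-1+\eta_d$. Insert this in (3.4) and use $1/\Gamma(t)\le1+\eta_d$, which follows from Lemma 5. ∎

Define

$$\Lambda(x)=\sup_{f\in\mathcal F}f(x),\qquad\lambda=\max(1,M)^{1/(s+1)},\qquad\omega=(nM^2/\lambda)^{1/(2s+1)}.$$

**LEMMA 6.** *For every $x$, $\lambda/(2m+2)\le\Lambda(x)\le(2m^2+1)\lambda$. The class $\mathcal F$ is bounded in $W_p^{(m)}$ and equicontinuous.*

PROOF. See Appendix.

Put $\delta=\min(x,1-x)$. Theorems 1 and 2, Lemma 5 and (2.4) give, for all $n$, all $m\le d$ and all $N\ge2B$,

$$R_n(\hat f_n,x)\le d^Ce^{2\sqrt d}\pi^{-2m}M^2h^{2s}+C\,\frac{\rho(\delta/h)\sup_y\Lambda(y)}{nh}.\tag{3.5}$$

We also need a local form of the variance bound. For fixed $d$,

$$\sup_t\int_{|y-t|>\sqrt N}T(t,y)^2dy\to0\qquad(N\to\infty).$$

For the term $H$ this follows from (2.1). The kernel of $ZG$ vanishes for $y>B$, so for large $N$ it contributes only when $t>\sqrt N$, and then Lemma 1(d) applies. The other end is symmetric. Equicontinuity and (2.4) now give, uniformly in $f\in\mathcal F$ and $x\le1/2$,

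$$\operatorname{Var}\hat f_n(x)\le\frac{\Lambda(x)v(t)+o(1)}{nh}\qquad(N\to\infty).\tag{3.6}$$

### 3.3. A lower bound for all estimates

In this subsection and in Theorem 4 we choose

$$d=\text{the least odd integer greater than }m,\qquad N=\lceil e^{2/\sqrt d}\omega/\pi\rceil.\tag{3.7}$$

Then $2s+1\ge2d-5$. Hence, for $a=1,2$,

$$\begin{aligned}\pi^{-2m}M^2b^{2s+1}&\le Ce^{-2a\sqrt d}\lambda/n&&\text{if }b\le\pi e^{-a/\sqrt d}/\omega,\\ \pi^{-2m}M^2b^{2s+1}&\ge ce^{2\sqrt d}\lambda/n&&\text{if }b=\pi e^{1/\sqrt d}/\omega.\end{aligned}\tag{3.8}$$

Following the method of [5], we reduce to a one-parameter family. We use the van Trees inequality [6] in this form. Suppose $f_\theta$, $|\theta|\le\theta_0$, is a smooth family of densities with Fisher information at most $I$. Then every estimate of $\theta$ from $n$ observations has maximum mean square error at least $(nI+\pi^2/\theta_0^2)^{-1}$.

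**THEOREM 3.** *Assume (3.7). For $n\ge n_0(m,p,M)$ and all $x=ht\in[0,1/2]$,*

$$R_n^*(x)\ge\frac{\Gamma(\bar t)}{1+\eta_d}\cdot\frac{\Lambda(x)\omega}{\pi n}.$$

PROOF. Let $\varphi=G(\bar t,\cdot)/\Gamma(\bar t)^{1/2}$. If $t\le B/4$, put $g=\chi_{B/2}\varphi$ on $[0,\infty)$. Otherwise put $g=(\chi_{B/2}-\chi_0)\varphi$, extended by zero to $\mathbb R$. In both cases $g$ is bounded and supported in $[0,B]$. Since $d-m\in\{1,2\}$, (2.2) and Lemma 2 give

$$\|g\|_2\le1,\qquad g(\bar t)^2=\Gamma(\bar t),\qquad\|g^{(m)}\|_p\le d^C\pi^m.$$

Let $b=\pi e^{1/\sqrt d}/\omega$ and

$$g_n(y)=b^{-1/2}g\big(\bar t+(y-x)/b\big),\qquad0\le y\le1.$$

In the first case the argument of $g$ is nonnegative, because $b\ge h$. By (3.8),

$$\|g_n^{(m)}\|_p\le d^C\pi^mb^{-s-1/2}\le d^{C_1}e^{-\sqrt d}M(n/\lambda)^{1/2}$$

for an absolute constant $C_1$. Put $\theta_0=d^{-C_1-1}e^{\sqrt d}(\lambda/n)^{1/2}$.

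Choose $f_1\in\mathcal F$ with $f_1(x)\ge\Lambda(x)-1/d$, and set $f_0=(1-1/d)f_1+1/d$. Then $f_0\ge1/d$ and $f_0(x)\ge(1-1/d)\Lambda(x)$. Consider

$$f_\theta=f_0+\theta\Big(g_n-\int_0^1g_n\Big),\qquad|\theta|\le\theta_0.$$

We have $\|f_\theta^{(m)}\|_p\le M$ and $\int g_n=O(b^{1/2})$. Also $\theta_0\|g_n\|_\infty=O((\omega/n)^{1/2})\to0$, since $s>0$. So $f_\theta\in\mathcal F$ and $f_\theta\ge1/(2d)$ for large $n$.

The support of $g_n$ lies within $Bb$ of $x$. By equicontinuity, the Fisher information is therefore at most $(1+o(1))/f_0(x)$. All these estimates are uniform in $x$. The value $f_\theta(x)$ is affine in $\theta$, with squared slope $(1+o(1))\Gamma(\bar t)/b$. Hence

$$R_n^*(x)\ge(1-o(1))\frac{\Gamma(\bar t)/b}{n/f_0(x)+\pi^2/\theta_0^2}.$$

By Lemma 6, $\pi^2/\theta_0^2\le\eta_dn/\Lambda(x)$. Take $n$ so large that the $o(1)$ term is below $1/d$. ∎

### 3.4. Final results

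**THEOREM 4.** *There are absolute constants $c,C>0$ and a numerical sequence $\varepsilon_m\to0$ with the following property. Let $m\ge1$, $1\le p\le\infty$, $s=m-1/p>0$ and $M>0$. Let $\hat f_n$ be the histospline (2.3), with $d$ and $N$ given by (3.7). Then for $n\ge n_0(m,p,M)$,*

$$R_n(\hat f_n,x)\le(\log4+\varepsilon_m)R_n^*(x),\qquad0\le x\le1,\tag{3.9}$$

$$R_n(\hat f_n,x)\le(1+\varepsilon_m)R_n^*(x),\qquad x=0,1.\tag{3.10}$$

*For the same $n$ and all $x\in[0,1]$, we have $c\,r_n(x)\le R_n^*(x)\le R_n(\hat f_n,x)\le C\,r_n(x)$, where $\delta=\min(x,1-x)$ and*

$$r_n(x)=\Lambda(x)\Big(\frac{M^2}{\lambda}\Big)^{1/(2s+1)}\Big[1+\min\Big\{m,\Big(\frac m{\omega\delta}\Big)^{1/2}\Big\}\Big]n^{-2s/(2s+1)}.$$

PROOF. By symmetry take $x\le1/2$. By Theorem 1, (3.8) with $a=2$, and Lemma 6, the squared bias is at most

$$d^Ce^{-2\sqrt d}\frac{\lambda}{nh}\le\eta_d\frac{\Lambda(x)}{nh}.$$

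Add (3.6), and use Theorem 2, $\Gamma\ge c$ and $1/h\sim e^{2/\sqrt d}\omega/\pi$. For large $n$ this gives

$$R_n(\hat f_n,x)\le(\log4+\eta_d)\,\Gamma(\bar t)\,\frac{\Lambda(x)\omega}{\pi n},$$

with $1$ in place of $\log4$ when $x=0$. Theorem 3 now yields (3.9) and (3.10).

For the last assertion apply Lemma 5. The ratios $\rho(\bar t)/\rho(t)$, $d/m$ and $N/\omega$ all lie between positive absolute constants. ∎

For $p=2$, the factor $m$ in $r_n(0)$ corresponds to Kalyabin's exact constant $1/\sin(\pi/2m)$ in the inequality $\psi(0)^2\le A\int_0^\infty(\psi^2+(\psi^{(m)})^2)$; see [8].

The constant $\log4$ is sharp in the following sense.

**THEOREM 5.** *For each $\varepsilon>0$ there is an $m_0$ such that the following holds for $m\ge m_0$, all $p$ and $M$, and all $x\in(0,1)$. Let $\tilde f_n$ be histosplines of a fixed odd degree at least $m$, with nonrandom $N=N_n$ and arbitrary data-dependent end conditions. Suppose $\sup_{\mathcal F}E\|\tilde f_n-f\|_2^2\to0$. Then*

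$$\liminf_{n\to\infty}R_n(\tilde f_n,x)/R_n^*(x)\ge\log4-\varepsilon.$$

PROOF. Fix $0<\alpha<1/4$. Below, $m$ is large in terms of $\alpha$ alone, and then $n\to\infty$.

We first bound $R_n^*(x)$. Take $d$ as in (3.7), $K$ as in Lemma 4, and $b=\pi e^{-1/\sqrt d}/\omega$. The estimate $(nb)^{-1}\sum_iK((x-X_i)/b)$ has variance at most $(1+1/d+o(1))\Lambda(x)/(nb)$. Its bias is at most $Cd\pi^{-m}Mb^s+o(b^s)$. Indeed, Lemma 4 applies to the polynomial extension of $f$, and the part outside $[0,1]$ contributes less than any power of $b$, uniformly on $\mathcal F$. By (3.8) and Lemma 6,

$$R_n^*(x)\le(1+\alpha)\Lambda(x)\omega/(\pi n).\tag{3.11}$$

From now on let $d$ be the degree of $\tilde f_n$. Consistency forces $N\to\infty$, since $\mathcal F$ contains densities that are not splines. Put $u(y)=\tilde f_n(hy)$. Comparing cell integrals and odd end derivatives shows that

$$u=H\mu_n+Zu+(Z\check u)^\vee.$$

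As $u$ is a polynomial on each end cell, its end derivatives are at most $C_dN^{1/2}\|\tilde f_n\|_2$. Let $t=Nx$. By Lemma 1(d), the root mean square errors of $\tilde f_n(x)$ and $H\mu_n(t)$ differ by an amount exponentially small in $N$, uniformly on $\mathcal F$. This is negligible in both cases below, so we treat $H\mu_n(t)$.

Suppose first that $h<(1+3\alpha)\pi/\omega$. Take $f\in\mathcal F$ with $f(x)\ge(1-\alpha)\Lambda(x)$. By (2.1) and Lemma 1(a),

$$\operatorname{Var}H\mu_n(t)=\frac{f(x)\int k(t,y)^2dy+o(1)}{nh}\ge\frac{(1-\alpha)(\log4-\alpha)}{1+3\alpha}\cdot\frac{\Lambda(x)\omega}{\pi n}.\tag{3.12}$$

Suppose next that $h\ge(1+3\alpha)\pi/\omega$. Fix an even Schwartz function $\zeta$ with $\zeta(0)=1$, whose Fourier transform is nonnegative and supported in $1+\alpha\le|\xi|/\pi\le1+2\alpha$. On this set Lemma 1(a) gives

$$|\hat k_t(\xi)|\le\frac{1-\alpha}{1+\alpha}\big(1+5(1-\alpha)^d\big)\le1-\alpha.$$

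Hence $|\int k(t,y)\zeta(y-t)\,dy|\le1-\alpha$.

Bernstein's inequality for band-limited functions gives $\|\zeta^{(m)}\|_p\le A((1+2\alpha)\pi)^m$, where $A=\max(\|\zeta\|_1,\|\zeta\|_\infty)$. Put

$$\theta=\frac{Mh^s}{A((1+2\alpha)\pi)^m}.$$

For large $n$, the function $\theta\zeta((y-x)/h)$ plus a normalizing constant belongs to $\mathcal F$. Since $H$ reproduces constants, (2.1) shows that the absolute bias at this density is at least $\alpha\theta/2$. For a constant $c(\alpha)>0$, Lemma 6 gives

$$(\alpha\theta/2)^2\ge c(\alpha)\Big(\frac{1+3\alpha}{1+2\alpha}\Big)^{2m}\frac{\lambda\omega}n\ge\frac{\Lambda(x)\omega}n.$$

This exceeds the right side of (3.12). Divide by (3.11) and choose $\alpha$ small. ∎

Finally we return to Wahba's end conditions. Write $d=2r-1$. Let $f_n^W$ be the histospline whose primitive has, at each end, the same derivatives of orders $1,\dots,r-1$ as the polynomial of degree $m$ interpolating $F_n$ at the nearest $m+1$ knots. For $d=3$ this is the estimate of [13].

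**COROLLARY.** *Let $d\ge\max(m,3)$ be odd, $s>0$ and $N\ge2d^3$. Then*

$$\sup_xR_n(f_n^W,x)\le C_d\big(M^2h^{2s}+\lambda/(nh)\big).$$

*In particular $N=\lceil\omega\rceil$ gives (1.1) for large $n$.*

PROOF. See Appendix.

These end conditions are poorly suited to large $m$. Lagrange's formula gives

$$f_n^W(0)=h^{-1}\sum_{j=1}^m(-1)^{j-1}j^{-1}\binom mjF_n(jh),$$

so some cell frequency has weight at least $2^m/(2m(m+1)h)$ in absolute value. Under the uniform density and for small $h$, the variance is then at least $c\,4^mm^{-4}/(nh)$. For the estimate of Theorem 4 it is at most $Cm/(nh)$.

## APPENDIX

We prove Lemmas 1, 2, 4, 5 and 6, and the Corollary.

**Proof of Lemma 1.** (a) Let $\xi\notin2\pi\mathbb Z$ and $\xi_j=\xi+2\pi j$. The function $\sum_j\xi_j^{-d-1}e^{i\xi_jt}$ is a bounded cardinal spline of degree $d$, since its derivative of order $d+1$ is a sum of point masses at the integers. After division by $\sum_j\xi_j^{-d-1}$ it interpolates $e^{i\xi t}$. Differentiating gives

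$$\hat k_t(\xi)=\frac{\tau(\xi)}\xi,\qquad\tau(\xi)=\frac{\sum_j\xi_j^{-d}e^{2\pi ijt}}{\sum_j\xi_j^{-d-1}},\qquad\tau(\xi+2\pi)=e^{-2\pi it}\tau(\xi).$$

For $|\xi|\le\pi$ put $z=\xi/\pi$ and $u_j=1/(z+2j)$. Then

$$\hat k_t(\xi)=1+z^d\beta(z),\qquad\beta(z)=\frac{\sum_{j\ne0}(u_j^de^{2\pi ijt}-zu_j^{d+1})}{1+z^{d+1}\sum_{j\ne0}u_j^{d+1}}.$$

The denominator is at least $1$, because $d+1$ is even. Also $|u_j|\le1/(2|j|-1)$ and $u_j'=-u_j^2$. Hence $|\beta|\le5$ and $|\beta'|\le Cd$.

By Plancherel's formula and $\sum_j\xi_j^{-2}=1/(4\sin^2(\xi/2))$,

$$\int k(t,y)^2dy=\frac1{2\pi}\int_{-\pi}^\pi\frac{|1+z^d\beta|^2\,\xi^2}{4\sin^2(\xi/2)}\,d\xi=\frac2\pi\int_0^{\pi/2}\frac{w^2\,dw}{\sin^2w}+O(1/d).$$

The last integral equals $\pi\log2$, which gives the constant $\log4$.

On $[-\pi,\pi]$ we have $|\hat k_t'|\le Cd|z|^{d-1}$. Thus $|\tau|\le C$, $|\tau'|\le Cd$, and $|\tau'|^2$ has integral at most $Cd$ over a period. For $|\xi|\ge\pi$ we have $|\hat k_t'|\le(|\tau|+|\tau'|)/|\xi|$. Therefore $\int|\hat k_t'|^2\le Cd$, which is the second moment bound.

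(b) The extension $\tilde w$ also vanishes on $(t-R,t+R)$. For any $w$, part (a) and the Cauchy–Schwarz inequality give

$$\Big|\int_{|y-t|\ge R}k(t,y)\tilde w(y)\,dy\Big|^2\le Cd\int_{|y-t|\ge R}\frac{\tilde w(y)^2\,dy}{1+(y-t)^2}\le\frac{Cd}{1+R}\|w\|_{\rm loc}^2.$$

This proves the first assertion. For the second, apply the same estimate to the region $|y|>N$, on which $|y-t|\ge N/2$.

(c) Let $\phi$ be a function on $\mathbb R$ with $\|\phi^{(d)}\|_{\rm loc}<\infty$. Taylor's formula at $t$, polynomial reproduction and (2.1) give

$$\phi(t)-\int k(t,y)\phi(y)\,dy=\int\kappa(y-t)\phi^{(d)}(y)\,dy,$$

with $\kappa$ exponentially decaying. Taking exponentials for $\phi$ shows that $\hat\kappa(\xi)=(1-\hat k_t(\xi))/(i\xi)^d$.

This equals $-(i\pi)^{-d}\beta$ on $[-\pi,\pi]$. Outside that interval, $|\hat\kappa|+|\hat\kappa'|\le Cd|\xi|^{-d}$. Thus $\int(1+y^2)\kappa(y)^2dy\le Cd^2\pi^{-2d}$. As in (b), the error is at most $Cd\pi^{-d}\|\phi^{(d)}\|_{\rm loc}$.

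Now let $q$ be a polynomial of degree less than $d$ with the same odd derivatives as $\psi$ at both ends. Then $\psi-S\psi=(I-H)(\psi-q)$. The even periodic extension of $\psi-q$ has continuous derivatives through order $d-1$. Its $d$th derivative consists of reflected copies of $\pm\psi^{(d)}$. Take this extension for $\phi$.

(d) Let $q$ be the polynomial defining $Z\psi$, and let $A=\max_{i<d}|\psi^{(i)}(0)|$. Rescaling to $[0,1]$ shows that $|q(y)|+|\tilde q(y)|\le C_dA(N+|y|)^{d-1}$. Since $q$ is even about $N$, we have $\tilde q=q$ on $[0,2N]$. Hence

$$Z\psi(t)=\int_{y\notin[0,2N]}k(t,y)\big(q(y)-\tilde q(y)\big)\,dy.$$

On this region $|y-t|\ge t$, so (2.1) gives the bound. ∎

**Proof of Lemma 2.** Normalize so that $|||\psi|||=1$.

(a) Put $\ell=d/10$. Let $J=[0,\ell]$ if $t\le\ell/2$, and $J=[t-\ell/2,t+\ell/2]$ otherwise. Let $Q$ be the Taylor polynomial of $\psi$ at $t$ of degree $d-1$. On $J$,

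$$|\psi-Q|\le\frac{\ell^{d-1/2}\pi^d}{(d-1)!}\le\ell^{-1/2}d\,(e\pi/10)^d\le C\ell^{-1/2}.$$

So $\|Q\|_{\mathcal L_2(J)}\le C$.

The orthonormal Legendre polynomials on $J=[a,a+\ell]$ satisfy

$$p_j(t)^2\le(2j+1)/\ell,\qquad p_j(t)^2\le C\big((t-a)(a+\ell-t)\big)^{-1/2}.$$

The second bound is Bernstein's inequality ([12], Theorem 7.3.3). Hence

$$\psi(t)^2=Q(t)^2\le C\sum_{j<d}p_j(t)^2\le C\rho(t).$$

Reflection about $B/2$ gives the uniform bound.

(b) Put $a_j=\Omega^{-j}\|\psi^{(j)}\|_\infty$ for $j<d$. Apply the mean value theorem to a $j$th difference with step $2/\Omega<2$. It shows that every subinterval of length $2d$ contains a point where $|\psi^{(j)}|\le\Omega^ja_0$. Integrating from that point gives

$$a_{d-1}\le a_0+\pi\sqrt{2d},\qquad a_j\le a_0+7d\,a_{j+1}\quad(j\le d-2).$$

By (a) and induction, $a_{d-i}\le C\sqrt d\,(8d)^{i-1}$.

(c) By Leibniz's rule and (b),

$$\Omega^{-d}\|(\chi_a\psi)^{(d)}\|_2\le1+C\sqrt B\sum_{i=1}^d\frac{d^i}{i!}\Big(\frac{16}{d^2}\Big)^i(8d)^i\le C\sqrt B.\qquad∎$$

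**Proof of Lemma 4.** Fix a smooth $\vartheta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Let $\hat K(\xi)=\vartheta(d(|\xi|/\pi-1))$. Then $\|K\|_2^2\le1+1/d$.

We have $(K*u)^{(d)}=K^{(d-m)}*u^{(m)}$ and $u-K*u=J_m*u^{(m)}$. Here $J_m$ is the rapidly decreasing $m$-fold primitive of $\delta_0-K$. Up to a constant of modulus one, its transform is $(1-\hat K)/\xi^m$.

Use the inequalities $\|w\|_1\le C(\|\hat w\|_2+\|\hat w'\|_2)$ and $\|w\|_\infty\le\|\hat w\|_1$, together with $(1+1/d)^d\le e$. For $q=1$ and $q=\infty$ they give

$$\|K^{(d-m)}\|_q\le Cd\pi^{d-m},\qquad\|J_m\|_q\le Cd\pi^{-m}.$$

The one exception is $\|J_1\|_\infty$, for which we use instead $\|J_1\|_\infty\le1+\|K\|_1\le Cd$. The bounds then hold for every $1\le q\le\infty$, and Hölder's inequality finishes the proof. ∎

**Proof of Lemma 5.** We have $\Gamma(t)^{1/2}=\sup\{|Gu(t)|:\|u\|_2\le1\}$. The upper bound follows from (2.2) and Lemma 2(a). The same two facts show that, for any $\psi\in W_2^{(d)}[0,B]$,

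$$\Gamma(t)^{1/2}\|\psi\|_2\ge|\psi(t)|-C\sqrt d\,\Omega^{-d}\|\psi^{(d)}\|_2.\tag{A.1}$$

Taking $\psi=\gamma_t$ and using (3.2) gives $\Gamma(t)\ge1-\eta_d$.

Next let $\sigma(z)=(\sin z/z)^2$, $a=\sqrt d/2$, and

$$\psi(y)=\sigma\big(a(\sqrt y-\sqrt t)\big)+\sigma\big(a(\sqrt y+\sqrt t)\big).$$

This function is even in $\sqrt y$, hence entire in $y$, and $\psi(t)\ge1$. Substituting $y=w^2$,

$$\int_0^\infty\psi^2\le4\int_{-\infty}^\infty\sigma\big(a(w-\sqrt t)\big)^2|w|\,dw\le C\big((t/d)^{1/2}+1/d\big).$$

If $y\ge0$ and $|z-y|\le d$, then $(\operatorname{Im}\sqrt z)^2=(|z|-\operatorname{Re}z)/2\le d$. Hence $|\psi(z)|\le2e^d$. Cauchy's estimate gives $|\psi^{(d)}(y)|\le2\,d!\,(e/d)^d\le C\sqrt d$.

The last term of (A.1) therefore tends to zero. So $\Gamma(t)\ge c\rho(t)$ for all $d$ above an absolute constant. For the remaining $d$, use $\Gamma\ge1/B$, which holds because the range of $G$ contains the constants. ∎

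**Proof of Lemma 6.** Let $f\in\mathcal F$, and let $J\subset[0,1]$ be an interval of length $1/\lambda$ containing $x$. The Taylor polynomial $Q$ of $f$ at $x$, of degree $m-1$, satisfies $|f-Q|\le M\lambda^{-s}\le\lambda$ on $J$. So $\int_J|Q|\le2$. The Legendre expansion on $J$ gives

$$\|Q\|_\infty^2\le m^2\lambda\|Q\|_2^2\le m^2\lambda\|Q\|_\infty\|Q\|_1.$$

Hence $f(x)=Q(x)\le2m^2\lambda$. Thus $\mathcal F$ is bounded in $W_p^{(m)}$, and it is equicontinuous because $s>0$.

For the lower bound, the uniform density suffices if $M\le1$. If $M>1$, convolve $m+1$ uniform densities of width $w=2/\lambda$ and centre the result at $x$. Its value at $x$ is at least $1/((m+1)w)$. Its $m$th derivative has $\mathcal L_p$ norm at most $2^mw^{-s-1}\le M$. Restrict it to $[0,1]$ and add the nonnegative constant that restores unit mass. ∎

**Proof of the Corollary.** Put $\mathcal E=M^2h^{2s}+\lambda/(nh)$. By (3.5), the estimate $\hat f_n$ of degree $d$ has mean square error at most $C_d\mathcal E$ everywhere. Let

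$$Y(t)=\int_0^t(f_n^W-\hat f_n)(hy)\,dy.$$

This is a spline of degree $2r-1$ that vanishes at the integers. Let $\Delta$ be the largest of $|Y^{(i)}(0)|$ and $|Y^{(i)}(N)|$ for $1\le i<r$.

A spline of degree $2r-1$ minimizes $\|Y^{(r)}\|_2$ among functions with the same knot values and the same end derivatives of orders below $r$; see [1]. Comparison with a function supported in the two end cells gives $\|Y^{(r)}\|_2\le C_d\Delta$. By Rolle's theorem, each of $Y',\dots,Y^{(r-1)}$ has a zero in every interval $[j,j+r-1]\subset[0,N]$. Repeated integration gives $\|Y'\|_\infty\le C_d\Delta$.

Let $P$ be the derivative of the Lagrange polynomial at the left end. On $[0,h]$ it is a linear combination of $m$ cell frequencies with weights at most $C_d/h$. It is unbiased when $f$ is a polynomial of degree less than $m$. By Taylor's formula and the binomial variance bound, its mean square error there is at most $C_d\mathcal E$.

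The numbers $Y^{(i)}(0)$, $1\le i<r$, are derivatives at $0$ of $(P-\hat f_n)(hy)$. This is a polynomial of degree less than $d$ for $0\le y\le1$. Equivalence of norms gives

$$E\,Y^{(i)}(0)^2\le C_d\int_0^1E(P-\hat f_n)^2(hy)\,dy\le C_d\mathcal E.$$

The right end is the same. Thus $E\|Y'\|_\infty^2\le C_d\mathcal E$, and the result follows. ∎
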